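# The variance cost of safety: sharp efficiency bounds for safe estimation with pre-trained nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

When both nuisance models are wrong, a doubly robust estimator can be worse than both the outcome regression (OR) and inverse probability weighting (IPW) estimators. Testa, Chiaromonte and Roeder (2025) prevent this by clipping, and note that the strictest form of clipping may lose efficiency. We determine how much *any* estimator must lose. We study the mean of a bounded outcome that is missing at random, with fixed pre-trained nuisances, bounded weights and no smoothness assumptions.

Suppose that the covariates are atomless, the propensity model is correct, and OR is biased, but not so much that worst-case bounds on the mean reveal it as the worse estimator. Consider an estimator whose mean squared error never exceeds the larger of those of OR and IPW. In the local asymptotic minimax sense, it retains at most a fraction $1-1/e$ of the variance reduction from IPW to the semiparametric bound. Under the sample-by-sample guarantee of clipping, the fraction is $1/2$. Both constants are attained, and we find the exact bounds for every slack of order $n^{-1/2}$.

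Our estimator attaining $1-1/e$ has a normal-plus-lognormal limit and is uniformly root-$n$ doubly robust. Unlike clipping, it satisfies the mean squared error guarantee at every sample size and every law in the model. For $k$ means under total squared error, at most a fraction $(1-1/e)/k$ is retained near a law with atomless covariates, nondegenerate outcome noise and two correct models. This holds even if the guarantee is required only up to a factor $1+o(1)$.

## 1 Introduction

The doubly robust (DR) estimator adds a correction to the IPW estimator (Robins et al., 1994). The correction removes bias when the propensity model is wrong, and it can remove variance when the propensity model is right. If both nuisance models are wrong, however, the result can be worse than either model used alone (Kang and Schafer, 2007).

Testa et al. (2025) call this *double fragility* and propose *adaptive correction clipping* (DR+ACC). Their estimator is *safe*: in every sample, its error is at most the larger of the OR and IPW errors plus a slack $\delta_n$. It is efficient when the nuisances converge fast enough and the slack is large enough, in particular much larger than $n^{-1/2}$. They observe that zero slack may cost efficiency, and they leave other data-adaptive combinations of OR and IPW, as well as multivariate targets, for future work.

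This raises a question that does not depend on clipping: what is the efficiency bound for safe estimators? We answer it for a correct propensity model and a biased outcome model, as in a designed study analyzed with an imperfect predictor. Some efficiency must be lost, the loss has a closed form, and it depends on whether safety refers to the realized error or to the mean squared error.

### 1.1 A preview of our results

Let $V$ be the semiparametric variance bound and $V+\sigma^2$ the asymptotic variance of IPW. Take bounded outcomes, fixed nuisances with bounded weights, and a law satisfying Assumption 3.1 below. With zero slack, the optimal local asymptotic risks are as follows.

| Requirement imposed at all laws | Optimal risk | Share of the gain $\sigma^2$ retained |
|---|---|---|
| None (classical) | $V$ | $1$ |
| Mean squared error at most that of the worse of OR and IPW | $V+\sigma^2/e$ | $1-1/e$ |
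| Realized error at most that of the worse of OR and IPW | $V+\sigma^2/2$ | $1/2$ |

An informal calculation explains the constants. Suppose that OR lies above IPW. Variation in the covariates that is too fine to detect can place the truth nearer to OR. IPW is then the worse estimator, and moving below it does further harm. A safe estimator therefore cannot move below IPW.

Now split the scaled error of IPW into an efficient part and an independent part $y\sim\mathcal N(\beta,\sigma^2)$. The mean $\beta$ vanishes when the propensity model is correct. An efficient estimator removes $y$. An estimator that replaces $y$ by $h(y)$ pays an excess risk $\mathbb E_{\beta=0}\,h(y)^2$.

- Safety of the realized error requires $h(y)\ge y$. The best choice is $h(y)=y_+$, which is clipping and costs $\sigma^2/2$.
- Safety of the mean squared error requires $\mathbb E_\beta h(y)\ge\beta$ for every $\beta$. The function $h(y)=\sigma e^{y/\sigma-3/2}$ has mean $\sigma e^{\beta/\sigma-1}\ge\beta$ and costs $\sigma^2/e$. Cauchy–Schwarz at $\beta=\sigma$ shows that nothing costs less.

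We prove these bounds for all estimators. We also turn the exponential function into a doubly robust estimator whose guarantee holds in finite samples, with no remainder term.

### 1.2 Related work

**Safe and improved doubly robust estimation.** The problem and the pointwise notion of safety come from Testa et al. (2025). They derive the non-Gaussian limit of zero-slack clipping when both models are correct, but give no lower bound. Their supplement suggests estimating the combination weight on an independent sample. We use a leave-one-out form of this idea, a device also used by Wu and Gagnon-Bartsch (2018). Tan (2006), Cao et al. (2009) and Angelopoulos et al. (2023) guarantee asymptotic improvement over a baseline when the sampling model is correct, and Mani et al. (2025) show that the last guarantee can fail in finite samples. Our requirement also covers laws at which the sampling model is wrong. Robins et al. (2007) note a related conflict between boundedness and exact unbiasedness.

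**Black-box nuisances.** Balakrishnan et al. (2023), Jin and Syrgkanis (2024), Bonvini et al. (2024) and Gu et al. (2026) find minimax rates given bounds on the nuisance errors. Liu et al. (2026) study admissibility in such models. These results do not constrain an estimator relative to OR and IPW. Our Lemma A.1 adapts the idea of Robins and Ritov (1997) that a rich measured covariate can behave like an unmeasured one. It leads to the worst-case bounds of Manski (1989).

**Constrained risk.** Our lower bound combines the inequality of Hammersley (1950) and Chapman and Robbins (1951) with the argument of Hodges and Lehmann (1951). Closely related inequalities appear in Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Bickel (1984) and Armstrong et al. (2025) trade efficiency against robustness when one estimator is known to be unbiased, whereas here both may be biased. To our knowledge, the efficiency bounds below and the estimators that attain them are new.

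### 1.3 Roadmap

Section 2 defines the two notions of safety. Section 3 gives the lower bounds, and Section 4 attains them. Section 5 treats vector targets and a weaker, multiplicative guarantee. Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Problem setup and review of safety

### 2.1 Setup and notation

We observe $n$ independent copies of $\mathcal D=(X,R,RY)$, where $X\in\mathbb R^p$, $R\in\{0,1\}$ and $Y\in[0,1]$. Write $\pi(x)=\mathbb P(R=1\mid X=x)$ and $\mu(x)=\mathbb E[Y\mid X=x,R=1]$. The following is assumed throughout.

**Assumption 2.1 (Model).**

**a.** The model $\mathcal P$ consists of all laws with $R\perp Y\mid X$ and $0<\pi(X)<1$ almost surely.

**b.** The pre-trained models $\hat\mu:\mathbb R^p\to[0,1]$ and $\hat\pi:\mathbb R^p\to[1/M,1)$ are fixed functions, where $1<M<\infty$.

The target is $\theta(P)=\mathbb E_P\,\mu(X)$. Let $\mathcal P_\pi$ and $\mathcal P_\mu$ be the submodels in which $\pi=\hat\pi$ and $\mu=\hat\mu$, respectively. A bar denotes a sample average. Put
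$$O=\hat\mu(X),\qquad I=\frac{RY}{\hat\pi(X)},\qquad D=O-I,\qquad d(P)=\mathbb E_PD .$$
Then $\hat\theta_{\rm OR}=\bar O$, $\hat\theta_{\rm IPW}=\bar I$, and $\hat\theta_{\rm DR}$ is the average of $O+I-R\hat\mu(X)/\hat\pi(X)$. The estimator $\hat\theta_{\rm DR+ACC}$ is the projection of $\hat\theta_{\rm DR}$ onto
$$[\min(\bar O,\bar I)-\delta_n,\ \max(\bar O,\bar I)+\delta_n].\tag{1}$$

For $P\in\mathcal P_\pi$, we have the orthogonal decomposition $I-\theta=\varphi+B$, where
$$\varphi=\mu(X)-\theta+\frac{R\{Y-\mu(X)\}}{\pi(X)},\qquad B=\Big(\frac R{\pi(X)}-1\Big)\mu(X).$$
Set $V=\mathbb E\varphi^2$ and $\sigma^2=\mathbb EB^2$. The efficiency bound in $\mathcal P_\pi$ is $V$ (Robins et al., 1994; Hahn, 1998).

Let $\mathcal R_P[T]=\mathbb E_P\{T-\theta(P)\}^2$ and $\mathcal R_P^{\max}=\max\{\mathcal R_P[\bar O],\mathcal R_P[\bar I]\}$. With $H$ the Hellinger distance, the *local risk* of a sequence $T=(T_n)$ at $P\in\mathcal P_\pi$ is
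$$\mathcal L(T;P)=\lim_{\rho\to\infty}\liminf_{n\to\infty}\ \sup\big\{n\mathcal R_Q[T_n]:Q\in\mathcal P_\pi,\ H(Q,P)\le\rho/\sqrt n\big\}.$$
Finally, $Z$ and $Z'$ are independent standard normal variables, and $[x]_c$ is the projection of $x$ onto $[-c,c]$.

### 2.2 In what sense is clipping safe?

**Definition 2.2 (Safety).** Fix $\delta\ge0$. A sequence $(T_n)$ is *$\delta$-safe in risk* if, for some nonnegative $\delta_n=(\delta+o(1))/\sqrt n$,
$$\mathcal R_P[T_n]^{1/2}\le(\mathcal R_P^{\max})^{1/2}+\delta_n\qquad\text{for all }P\in\mathcal P .$$
It is *pointwise $\delta$-safe* if, for some such $\delta_n$,
$$\sup_{P\in\mathcal P}P\Big(|T_n-\theta(P)|>\max\{|\bar O-\theta(P)|,|\bar I-\theta(P)|\}+\delta_n\Big)\to0 .$$

Every estimator with values in (1), for such a $\delta_n$, is pointwise $\delta$-safe. In particular, every data-adaptive convex combination of OR and IPW is pointwise $0$-safe. Safety in risk does not follow, because an estimator can select the worse benchmark in each sample. Clipping sometimes does exactly this.

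**Proposition 2.3.** *There are $\hat\mu$, $\hat\pi$ and $P\in\mathcal P$ such that, for every slack $0\le\delta_n\to0$ and all large $n$,*
$$\mathcal R_P[\hat\theta_{\rm DR+ACC}]^{1/2}\ge(\mathcal R_P^{\max})^{1/2}+\delta_n+\frac1{2\sqrt n}.$$

## 3 Efficiency bounds for safe estimation

Without the missing-at-random assumption, the observed-data law only places $\mathbb EY$ in the interval
$$\mathcal M(P)=\big\{\mathbb E_P[RY]+P(R=0)\,y_0:\ y_0\in[0,1]\big\}.$$

**Assumption 3.1 (Reference law).** The law $P\in\mathcal P_\pi$ has atomless covariates, $\sigma>0$ and $d(P)\ne0$. The midpoint $(\mathbb E_PO+\mathbb E_PI)/2$ lies in the interior of $\mathcal M(P)$.

The last condition says that worst-case bounds do not settle which benchmark is worse. It is automatic if the outcome model is right on average among respondents, that is, if $\mathbb E_P[R\{Y-\hat\mu(X)\}]=0$. In that case, $\mathbb E_PO$ and $\mathbb E_PI$ are distinct points of $\mathcal M(P)$. The population limit of a logistic outcome regression with an intercept is one example.

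Let $r=(\sqrt{\delta^2+4\sigma^2}-\delta)/2$, so that $r(r+\delta)=\sigma^2$, and define
$$\Psi(\sigma,\delta)=r^2e^{-\sigma^2/r^2}.$$

**Theorem 3.2 (Efficiency bounds).** *Let $P$ satisfy Assumption 3.1, and let $\delta\ge0$.*

**a.** *If $T$ is $\delta$-safe in risk, then $\mathcal L(T;P)\ge V+\Psi(\sigma,\delta)$. For $\delta=0$, the bound is $V+\sigma^2/e$.*

**b.** *If $T$ is pointwise $\delta$-safe, then $\mathcal L(T;P)\ge V+\mathbb E(\sigma Z-\delta)_+^2$. For $\delta=0$, the bound is $V+\sigma^2/2$.*

**c.** *Suppose that $T$ is $\delta$-safe in risk and that*
$$\sqrt n\{T_n-\theta(P)\}-c-n^{-1/2}\textstyle\sum_i\psi(\mathcal D_i)\to0$$
*in mean square under $P$, for a constant $c$ and a centered $\psi\in L_2(P)$. Then $\psi=I-\theta(P)$ almost surely.*

**Remark 3.3 (Scope).** The estimators need not be doubly robust or built from OR and IPW. Part (c) shows that an estimator that is safe in risk and asymptotically linear in mean square gains nothing over IPW. Tuning the coefficient of the usual correction so that it converges to a nonzero constant therefore cannot give this kind of safety.

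**Remark 3.4 (Role of the slack).** The two excess risks, as fractions of $\sigma^2$, are as follows.

| $\delta/\sigma$ | 0 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Safe in risk | 0.368 | 0.118 | 0.028 | 0.0005 |
| Pointwise safe | 0.500 | 0.210 | 0.075 | 0.0058 |

Both are positive for every finite $\delta$. As $\delta\to\infty$, their logarithms are asymptotic to $-\delta^2/\sigma^2$ and $-\delta^2/(2\sigma^2)$, respectively.

## 4 Attaining the bounds

### 4.1 Safety in risk at every sample size

We first modify clipping in two ways. We make the slack negative, which keeps the estimate away from both benchmarks. We also compute the weight on each observation without using that observation, which keeps the mean of the estimator between the means of the benchmarks.

Let $A=O+I-2R\hat\mu(X)/\hat\pi(X)$. Its mean is $-d(P)$ on $\mathcal P_\pi$ and $d(P)$ on $\mathcal P_\mu$. Set
$$t=\frac{300M}{\sqrt n},\qquad F(x,y)=[x]_{(|y|/2-t)_+},\qquad w(x,y)=\frac{F(x,y)}y,$$
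with $w(x,0)=0$, and define
$$\hat\theta_{\rm LOO}=\frac{\bar O+\bar I}2+\frac1n\sum_{i=1}^nD_i\,w\Big(\bar A-\frac{A_i}n,\ \bar D-\frac{D_i}n\Big).$$

**Theorem 4.1 (Finite-sample safety and double robustness).** *For every $n\ge1$ and every $P\in\mathcal P$,*
$$\mathcal R_P[\hat\theta_{\rm LOO}]\le\mathcal R_P^{\max}-\min\Big\{\frac{\mathbb E_P\bar D^2}{16},\frac1n\Big\}.$$
*If $P\in\mathcal P_\pi\cup\mathcal P_\mu$, then $\mathcal R_P[\hat\theta_{\rm LOO}]^{1/2}\le304M/\sqrt n$.*

### 4.2 Efficiency through an exponential correction

We now add the correction previewed in Section 1.1. For $\sigma>0$ and $r$ as above, let
$$h_\sigma(y)=r\exp\Big(\frac yr-\frac{3\sigma^2}{2r^2}\Big),\qquad\gamma_\sigma(y)=h_\sigma(y)-y .$$
The Gaussian moment generating function and the inequality $e^{x-1}\ge x$ give
$$\mathbb E\,h_\sigma(\sigma Z+\beta)=re^{(\beta-\delta)/r-1}\ge\beta-\delta,\qquad\mathbb E\,h_\sigma(\sigma Z)^2=\Psi(\sigma,\delta).\tag{2}$$

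To bound the correction, put $J=(\log n)^{1/4}$ and
$$\eta_J(\sigma)=\sup_{\beta\in\mathbb R}\big\{-\delta-\mathbb E\,\gamma_\sigma([\sigma Z+\beta]_J)\big\}_+ .$$
Define $g_\sigma(y)=\gamma_\sigma([y]_J)+\eta_J(\sigma)+1/J$ for $\sigma\ge1/J$, and $g_\sigma(y)=1/J$ for $0\le\sigma<1/J$.

Split the sample into blocks of sizes $m$, $m$ and $n'=n-2m$, where $m=\lfloor n^{3/4}\rfloor$.

1. On the $m_1$ respondents in the first block, fit a histogram regression $\tilde\mu$ of $Y$ on $X$, using cubes of side $m_1^{-1/(2p)}$. Set $\tilde\mu=0$ where there are no data. Put $\tilde B=\{R/\hat\pi(X)-1\}\tilde\mu(X)$.
2. On the second block, compute the averages $\tilde A$ and $\tilde D$ of $A$ and $D$, the sign $\hat s\in\{-1,1\}$ of $\tilde D$, and the empirical variance $\hat\sigma^2$ of $\tilde B$.
3. On the third block, compute $\zeta=(n')^{-1/2}\sum_i\tilde B_i$ and $G=g_{\hat\sigma}(\hat s\zeta)$.

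With $\tau=n^{-1/8}$, let
$$\Delta=\begin{cases}0,&|\tilde D|<\tau,\\ \hat s\,(G/\sqrt n-t),&|\tilde D|\ge\tau\text{ and }\hat s\tilde A<0,\\ \hat s\,\{t-1/(J\sqrt n)\},&|\tilde D|\ge\tau\text{ and }\hat s\tilde A\ge0.\end{cases}$$
The second case is evidence for the propensity model, and the third is evidence for the outcome model. Define $\hat\theta_{\rm EXP}=\hat\theta_{\rm LOO}+\Delta$ for $n\ge n_0$, and $\hat\theta_{\rm EXP}=\hat\theta_{\rm LOO}$ otherwise. Here $\hat\theta_{\rm LOO}$ uses the whole sample.

**Theorem 4.2 (Optimal safe estimation).** *For each $\delta\ge0$, there are $n_0$ and $C$, depending only on $M$ and $\delta$, such that the following hold.*

**a.** *For all $n$ and all $P\in\mathcal P$, $\ \mathcal R_P[\hat\theta_{\rm EXP}]^{1/2}\le(\mathcal R_P^{\max})^{1/2}+\delta/\sqrt n$.*

**b.** *For all $n$ and all $P\in\mathcal P_\pi\cup\mathcal P_\mu$, $\ \mathcal R_P[\hat\theta_{\rm EXP}]\le C/n$.*

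**c.** *Let $P\in\mathcal P_\pi$ have $\sigma>0$ and $d(P)\neq0$, and let $s=\operatorname{sign}d(P)$. Along every sequence $P_n\in\mathcal P_\pi$ with $H(P_n,P)=O(n^{-1/2})$,*
$$\sqrt n\{\hat\theta_{\rm EXP}-\theta(P_n)\}\rightsquigarrow\sqrt V\,Z'+s\,h_\sigma(\sigma Z),$$
*and second moments converge. Hence $\mathcal L(\hat\theta_{\rm EXP};P)=V+\Psi(\sigma,\delta)$.*

**d.** *If $P\in\mathcal P_\mu$ and $d(P)\ne0$, then $n\,\mathbb E_P(\hat\theta_{\rm EXP}-\hat\theta_{\rm OR})^2\to0$.*

**Remark 4.3.** For $\delta=0$, the limit in (c) is $\sqrt VZ'+s\sigma e^{Z-3/2}$. The estimator leans toward OR, with an asymptotic bias of $\sigma/(e\sqrt n)$. In a given sample it may leave the interval between OR and IPW, which is how it improves on the constant $1/2$.

The pointwise bound is attained by clipping, provided that an efficient estimator is clipped.

**Proposition 4.4 (Optimal clipping).** *Let $T_n$ be the projection of $\bar I-\zeta/\sqrt n$ onto (1), with $\delta_n=\delta/\sqrt n$. Then $T$ is pointwise $\delta$-safe. At every $P$ as in Theorem 4.2(c), $\mathcal L(T;P)=V+\mathbb E(\sigma Z-\delta)_+^2$.*

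## 5 Multivariate targets and multiplicative safety

An additive slack of order $n^{-1/2}$ is a strict requirement when the benchmarks have errors of order one. We now require safety only up to a factor $1+o(1)$. A loss remains, and it appears near laws at which both models are correct.

Let $Y$ and $\hat\mu$ take values in $[0,1]^k$, with one response indicator $R$, and use squared Euclidean loss. Write $V=\mathbb E\varphi\varphi^\top$ and $\Sigma=\mathbb EBB^\top$.

**Theorem 5.1 (Vector targets).** *Let $k\ge1$. Let $P\in\mathcal P_\pi\cap\mathcal P_\mu$ have atomless covariates, and suppose that $\Gamma=\mathbb E[\operatorname{Cov}(Y\mid X)/\pi(X)]$ is nonsingular. If*
$$\mathcal R_Q[T_n]\le(1+\varepsilon_n)\mathcal R_Q^{\max}\qquad\text{for all }Q\in\mathcal P,$$
*where $\varepsilon_n\to0$, then*
$$\mathcal L(T;P)\ge\operatorname{tr}(V+\Sigma)-\Big(1-\frac1e\Big)\lambda_{\min}(\Sigma).$$

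**Remark 5.2.** At such a law, DR has local risk $\operatorname{tr}V$ and IPW has local risk $\operatorname{tr}(V+\Sigma)$. Since $\lambda_{\min}(\Sigma)\le\operatorname{tr}(\Sigma)/k$, a safe estimator retains at most a fraction $(1-1/e)/k$ of the difference. With many outcomes, IPW is therefore nearly optimal among estimators that are safe in total risk. We do not claim that this bound is attained exactly. Applying the estimator of Theorem 4.2 with $\delta=0$ to each coordinate gives the weaker total guarantee $2\mathcal R_Q^{\max}$, which Theorem 5.1 does not cover.

## 6 Conclusions

At the laws of Assumption 3.1, safety has an exact variance cost. With zero slack, it is half of the efficiency gain when the realized error is protected, and a fraction $1/e$ when the mean squared error is protected. Clipping an efficient estimator is optimal for the first requirement, and an exponential correction is optimal for the second. For vector targets, safety in total risk removes almost all of the gain near the laws of Theorem 5.1.

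Our results concern fixed nuisances and bounded outcomes. The lower bounds require safety over a model without smoothness restrictions. The constants in Section 4 were chosen to simplify the proofs, and we have not studied the estimators at practical sample sizes. Sharp bounds for nuisances fitted on the same data, and for safety up to a fixed factor larger than one, remain open.

## References

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica*. arXiv:2305.14265.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

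Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

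Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hammersley, J. M. (1950). On estimating restricted parameters. *J. R. Stat. Soc. B* 12.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness. *Statist. Sci.* 22.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Mani, P., Xu, P., Lipton, Z. and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

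Manski, C. F. (1989). Anatomy of the selection problem. *J. Human Resources* 24.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Robins, J. M., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* 22.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* 101.

Testa, L., Chiaromonte, F. and Roeder, K. (2025). Rescuing double robustness: safe estimation under complete misspecification. arXiv:2509.22446.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review* 42.

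# Supplementary Material

## A Technical lemmas

Lemmas A.1 and A.3 allow $Y\in[0,1]^k$, with $y_0\in[0,1]^k$ in the definition of $\mathcal M$. We write $\|\cdot\|_Q$ for the $L_2$ norm under $Q^n$.

**Lemma A.1 (Hidden covariate).** *Fix $n$, an estimator $T$, a law $Q\in\mathcal P$ with atomless covariates, and $\vartheta\in\mathcal M(Q)$.*

**a.** *If $\mathcal R_P[T]^{1/2}\le c_0(\mathcal R_P^{\max})^{1/2}+\varepsilon$ for all $P\in\mathcal P$, then*
$$\|T-\vartheta\|_Q\le c_0\max\{\|\bar O-\vartheta\|_Q,\|\bar I-\vartheta\|_Q\}+\varepsilon .$$

**b.** *Let $E(x,\varepsilon)=\{|T-x|>\max(|\bar O-x|,|\bar I-x|)+\varepsilon\}$. If $P^n\{E(\theta(P),\varepsilon)\}\le\alpha$ for all $P\in\mathcal P$, then $Q^n\{E(\vartheta,\varepsilon)\}\le\alpha$.*

*Proof.* Write $\vartheta=\mathbb E_Q[RY]+Q(R=0)y_0$, and let $\pi,\mu$ be the nuisances of $Q$. Partition $\mathbb R^p$ into $N\ge2$ cells of probability $1/N$, and attach independent uniform variables $U_1,\dots,U_N$ to the cells.

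Define a random law $Q_N\in\mathcal P$ with the same covariate distribution as $Q$. Given $X=x$ in cell $j$, draw $R$ and $Y$ independently as follows.

- If $U_j\le\pi(x)$, then $R=1$ with probability $1-1/N$, and $Y\sim Q(\cdot\mid X=x,R=1)$.
- Otherwise, $R=1$ with probability $1/N$, and $Y=y_0$.

Averaged over $U_j$, the law of $(R,RY)$ given $X=x$ is within $1/N$ in total variation of its law under $Q$. Observations in distinct cells involve independent $U_j$. Hence the mixture $\mathbb E[Q_N^n]$ is within $(n^2+n)/N$ of $Q^n$.

For bounded $f$, the quantity $\mathbb E_{Q_N}f(\mathcal D)$ is a sum of $N$ independent terms of size $O(1/N)$. It therefore tends in probability to $\mathbb E_Qf$ as $N\to\infty$. In the same way, $\theta(Q_N)$ tends in probability to $\mathbb E_Q[\pi\mu+(1-\pi)y_0]=\vartheta$.

For (a), the risks of $\bar O$ and $\bar I$ are bounded continuous functions of the target and of the first two moments of $O$ and $I$. Thus $\limsup_N\mathbb E\,\mathcal R_{Q_N}[T]$ is at most the square of the claimed bound. For each $L$, the function $x\mapsto\min(|x|^2,L)$ is bounded and Lipschitz, so
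$$\liminf_N\mathbb E\,\mathcal R_{Q_N}[T]\ge\mathbb E_Q\min(|T-\vartheta|^2,L).$$
Let $L\to\infty$.

For (b), take $\varepsilon'>\varepsilon$. If $|\theta(Q_N)-\vartheta|<(\varepsilon'-\varepsilon)/2$, then $E(\vartheta,\varepsilon')\subset E(\theta(Q_N),\varepsilon)$. Averaging and letting $N\to\infty$ gives $Q^n\{E(\vartheta,\varepsilon')\}\le\alpha$. Let $\varepsilon'\downarrow\varepsilon$. ∎

**Remark A.2 (Overlap).** Extreme propensities are not needed when $\vartheta$ is near $\theta(Q)$. Suppose that $Y$ is binary and that $\pi,\mu$ are bounded away from $0$ and $1$. In each cell, use the nuisances $\pi(1\pm\alpha)$ and $\mu/(1\pm\alpha)$ with a common random sign. The averaged observed law is again $Q$, and the target tends to $\theta(Q)/(1-\alpha^2)$. Exchanging $Y$ and $1-Y$ moves the target down. For small $\alpha$, all these propensities stay bounded away from $0$ and $1$.

Next, fix $P\in\mathcal P_\pi$, and let $\mu,\theta,\varphi,B$ refer to $P$. For small $u\in\mathbb R^k$, define
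$$\frac{dP_u}{dP}=\big[1+u^\top\{\mu(X)-\theta\}\big]\Big[1+u^\top\frac{R\{Y-\mu(X)\}}{\pi(X)}\Big].$$
The two factors change the covariate law and the outcome law, so $P_u\in\mathcal P_\pi$ and $\mathbb E_{P_u}[B\mid X]=0$. The density is $1+u^\top\varphi+O(|u|^2)$ uniformly. Therefore
$$H(P_u,P)=O(|u|),\qquad\theta(P_u)=\mathbb E_{P_u}I=\theta+Vu+O(|u|^2).\tag{3}$$

**Lemma A.3 (Information inequality).** *Fix a unit vector $a$, a number $\rho>0$ and a sequence $u_n^0=O(n^{-1/2})$. Suppose that, along a subsequence, $n\mathcal R_{P_u}[T_n]\le\Lambda^2$ on the segment $\{u_n^0+za:|z|\le\rho/\sqrt n\}$. Then there are points $u_n$ on these segments with the following property.*

*Take expectations under $P_{u_n}$, and put $\xi_n=\sqrt n\,a^\top\{T_n-\theta(P_{u_n})\}$. Let $L_n$ be either $\pm\prod_i(1+v_n^\top B_i)$ or a fixed Lipschitz function of $\sqrt n\bar B$. If $\mathbb EL_n^2\to\nu>0$ and $\liminf\mathbb E[\xi_nL_n]\ge c\ge0$, then*
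$$\liminf\mathbb E\xi_n^2\ge a^\top Va-\frac{2\Lambda}\rho+\frac{c^2}\nu .$$
*The inequality without its last term holds regardless of $L_n$.*

*Proof.* The mean of $a^\top T_n$ under $P_{u_n^0+za}$ is a polynomial in $z$. The bias at each end of the segment is at most $\Lambda/\sqrt n$. By (3) and the mean value theorem, the derivative of this polynomial at some point $u_n$ is at least $a^\top Va-\Lambda/\rho-o(1)$.

Let $S$ be the score in direction $a$ at $u_n$, and put $S_n=n^{-1/2}\sum_iS(\mathcal D_i)$. The derivative equals $\mathbb E[\xi_nS_n]$. Since $S=a^\top\varphi+O(n^{-1/2})$ uniformly, $\mathbb ES_n^2\to a^\top Va$.

The score is a function of $X$ plus a term with mean zero given $(X,R)$. Hence $\mathbb E[BS]=0$. For the product form of $L_n$, this gives $\mathbb E[L_nS_n]=0$. For the Lipschitz form, $S_n$ and $\sqrt n\bar B$ converge to independent normal variables and have bounded fourth moments, so $\mathbb E[L_nS_n]\to0$.

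Expanding $\mathbb E(\xi_n-S_n-cL_n/\nu)^2\ge0$ proves the first claim. Expanding $\mathbb E(\xi_n-S_n)^2\ge0$ proves the second. ∎

**Lemma A.4 (Tail bound).** *Let $D_1,\dots,D_n$ be independent copies of $D$, with $|D|\le M$, and let $q=\mathbb E\bar D^2$. For $x\ge M\sqrt{2/n}$,*
$$\mathbb E\big[\bar D^2\mathbf 1\{|\bar D|\ge x\}\big]\le28q^2/x^2 .$$

*Proof.* Let $U=n^{-2}\sum_{i\ne j}D_iD_j\ge\bar D^2-M^2/n$. If $|\bar D|\ge x$, then $\bar D^2\le2U$, and so $\bar D^2\le\bar D^4/x^2\le4U^2/x^2$. Both $(\mathbb ED)^2$ and $\mathbb ED^2/n$ are at most $q$. Counting pairs of pairs by their overlap gives
$$\mathbb EU^2\le(\mathbb ED)^4+4(\mathbb ED)^2\,\frac{\mathbb ED^2}n+2\Big(\frac{\mathbb ED^2}n\Big)^2\le7q^2.\qquad∎$$

**Lemma A.5 (Bounded correction).** *Let $n\ge3$ and $0\le\sigma\le M$. With $C$ depending only on $M$ and $\delta$, the following hold.*

**a.** *$\mathbb E\,g_\sigma(\sigma Z+\beta)\ge-\delta+1/J$ for every $\beta$.*

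**b.** *$g_\sigma$ is bounded by $\kappa_n$ and is $\kappa_n$-Lipschitz, where $\kappa_n=e^{CJ^3}=n^{o(1)}$.*

**c.** *$\mathbb E\,g_\sigma(\sigma Z)^2\le C$.*

**d.** *$\eta_J\to0$ uniformly on compact subsets of $(0,M]$.*

*Proof.* Parts (a)–(c) are immediate if $\sigma<1/J$, so assume $\sigma\ge1/J$. Part (a) follows from the definition of $\eta_J$.

The minimum of $\gamma_\sigma$ is $-(r+3\delta)/2$, and $r\le M$. Hence $\eta_J\le C$. Also $1/r=(r+\delta)/\sigma^2\le CJ^2$, so $|\gamma_\sigma|$ and $|\gamma_\sigma'|$ are at most $e^{CJ^3}$ on $[-J,J]$. This gives (b).

Since $h_\sigma$ is increasing and $h_\sigma(0)\le r$, we have $|\gamma_\sigma([y]_J)|\le h_\sigma(y)+r+|y|$. Together with (2), this gives (c).

For (d), restrict $\sigma$ to a compact subset of $(0,M]$. There are $C_1$ and $y_1$ such that $\gamma_\sigma\ge-C_1$ everywhere and $\gamma_\sigma(y)\ge C_1$ for $|y|\ge y_1$. If $J\ge y_1$ and $|\beta|\ge y_1$, then $|[\sigma Z+\beta]_J|\ge y_1$ with probability at least $1/2$. Hence $\mathbb E\gamma_\sigma([\sigma Z+\beta]_J)\ge0$. For $|\beta|\le y_1$, the effect of truncation tends to zero uniformly, because $\gamma_\sigma$ grows at most exponentially. The untruncated expectation is at least $-\delta$ by (2). ∎

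## B Proof of main results

### B.1 Proof of Proposition 2.3

Take $\hat\mu=1/2$, $\hat\pi=1/4$ and binary $Y$. Let $X$ have two equally likely values, at which $(\pi,\mu)$ equals $(9/10,1/6)$ and $(1/10,1)$. Then $\mathbb ER=1/2$, $\mathbb E[RY]=1/8$ and $\theta=7/12$.

It follows that $\bar O=\mathbb EI=1/2$, $\operatorname{Var}I=7/4$ and $\mathbb E\hat\theta_{\rm DR}=0$. In particular, $(\mathcal R_P^{\max})^{1/2}=1/12+O(1/n)$.

By Hoeffding's inequality, $\hat\theta_{\rm DR+ACC}=\min(1/2,\bar I)-\delta_n$ outside an event of exponentially small probability. The central limit theorem then gives
$$\theta-\mathbb E\hat\theta_{\rm DR+ACC}=\frac1{12}+\delta_n+\frac{\sqrt{7/4}\;\mathbb EZ_++o(1)}{\sqrt n}.$$
The claim follows because $\sqrt{7/4}\,\mathbb EZ_+>0.52$. ∎

### B.2 Proof of Theorem 3.2

Let $s=\operatorname{sign}d(P)$. By Assumption 3.1, there is an interior point $\vartheta$ of $\mathcal M(P)$ with
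$$s(\vartheta-\mathbb E_PI)>|\vartheta-\mathbb E_PO|.\tag{4}$$

Let $Q_n\in\mathcal P$ have atomless covariates and tend to $P$ in total variation. For large $n$, we have $\vartheta\in\mathcal M(Q_n)$, and (4) holds under $Q_n$ with a fixed gap. Therefore
$$\max\{\|\bar O-\vartheta\|_{Q_n},\|\bar I-\vartheta\|_{Q_n}\}=s(\vartheta-\mathbb E_{Q_n}I)+O(1/n).$$
Also $s(\vartheta-\mathbb E_{Q_n}T_n)\le\|T_n-\vartheta\|_{Q_n}$. If $T$ is $\delta$-safe in risk, Lemma A.1(a) gives
$$\sqrt n\,s(\mathbb E_{Q_n}T_n-\mathbb E_{Q_n}I)\ge-\delta-o(1).\tag{5}$$

For parts (a) and (b), we may assume $\mathcal L(T;P)<\Lambda^2<\infty$. For every $\rho$, (3) shows that the hypothesis of Lemma A.3 holds along a subsequence, with $u_n^0=0$ and $a=1$. Take $u_n$ and $\xi_n$ from that lemma.

**Part (a).** Let $v_n=s(r+\delta)/(\sigma^2\sqrt n)$ and $dQ_n=(1+v_nB)\,dP_{u_n}$. For large $n$, this law is equivalent to $P$, so it belongs to $\mathcal P$ and has atomless covariates. Since $\mathbb E_{P_{u_n}}[IB]\to\sigma^2$,
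$$\sqrt n\,s\{\mathbb E_{Q_n}I-\theta(P_{u_n})\}\to r+\delta .$$
Put $L_n=s\prod_i(1+v_nB_i)$. By (5),
$$\mathbb E[\xi_nL_n]=\sqrt n\,s\{\mathbb E_{Q_n}T_n-\theta(P_{u_n})\}\ge r-o(1).$$
Moreover,
$$\mathbb EL_n^2=(1+v_n^2\,\mathbb EB^2)^n\to e^{(r+\delta)^2/\sigma^2}=e^{\sigma^2/r^2}.$$
Lemma A.3 gives $\Lambda^2\ge V-2\Lambda/\rho+\Psi(\sigma,\delta)$. Let $\rho\to\infty$ and then $\Lambda^2\downarrow\mathcal L(T;P)$.

**Part (b).** Apply Lemma A.1(b) with $Q=P_{u_n}$. By (4) and the law of large numbers, $s(T_n-\bar I)\ge-\delta_n$ with probability tending to one.

Take $L_n=s(s\sqrt n\bar B-\delta)_+$. Its fourth moment is bounded, as are the second moments of $\xi_n$ and $\sqrt n\{\bar I-\theta(P_{u_n})\}$. By Hölder's inequality, the exceptional event contributes $o(1)$, so
$$\mathbb E[\xi_nL_n]\ge\mathbb E\Big[\big(s\sqrt n\{\bar I-\theta(P_{u_n})\}-\delta\big)(s\sqrt n\bar B-\delta)_+\Big]-o(1).$$
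By the central limit theorem and uniform integrability, the right side tends to
$$\mathbb E\big[(\sqrt VZ'+\sigma Z-\delta)(\sigma Z-\delta)_+\big]=\mathbb E(\sigma Z-\delta)_+^2 .$$
This is also the limit of $\mathbb EL_n^2$. Apply Lemma A.3 and conclude as in (a).

**Part (c).** Let $f$ be bounded with $\mathbb E_Pf=0$, and let $dQ_n=(1+f/\sqrt n)\,dP$. The ratio $dQ_n^n/dP^n$ is bounded in $L_2(P^n)$. By Cauchy–Schwarz, the remainder in the assumed expansion has mean $o(1)$ under $Q_n$. Thus
$$\sqrt n\{\mathbb E_{Q_n}T_n-\theta(P)\}\to c+\mathbb E_P[\psi f].$$
Now (5) gives $s\{c+\mathbb E_P[(\psi-I)f]\}\ge-\delta$. This holds for every real multiple of $f$, so $\mathbb E_P[(\psi-I)f]=0$. Hence $\psi-I$ is constant, and the constant is $-\theta(P)$. ∎

### B.3 Proof of Theorem 4.1

Write $\hat\theta_{\rm LOO}=(\bar O+\bar I)/2+W$, $d=d(P)$ and $q=\mathbb E\bar D^2$. We have $|A|\le2M$, $|D|\le M$ and $|w|\le1/2$.

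The function $F$ is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $y$. Hence
$$|y|\,|w(x,y)-w(x',y')|\le|F(x,y)-F(x',y')|+\tfrac12|y-y'|\le|x-x'|+|y-y'|.$$
The same holds with $|y'|$ in place of $|y|$, and both weights vanish if $\max(|y|,|y'|)\le2t$. Consequently,
$$|W-F(\bar A,\bar D)|\le\frac{3M^2}{n\max(|\bar D|,2t)}\le\frac M{2\sqrt n}.\tag{6}$$
Combining (6), the Lipschitz bounds and Minkowski's inequality,
$$\Big\|\hat\theta_{\rm LOO}-\frac{\mathbb EO+\mathbb EI}2-F(\mathbb EA,d)\Big\|_P\le\frac{4M}{\sqrt n}.\tag{7}$$
In particular, $\operatorname{sd}(\hat\theta_{\rm LOO})\le4M/\sqrt n$.

**Double robustness.** On $\mathcal P_\pi$, we have $\theta=(\mathbb EO+\mathbb EI)/2-d/2$, and $F(\mathbb EA,d)=F(-d,d)$ is within $t$ of $-d/2$. On $\mathcal P_\mu$, the signs are reversed. The second claim follows from (7).

**Safety when $|d|\le t/2$.** Each weight is independent of the $D_i$ that it multiplies. Thus $\mathbb EW=\ell d$, where $\ell$ is the common mean of the weights. The fixed convex combination $T_\ell=(\bar O+\bar I)/2+\ell\bar D$ has the same mean as $\hat\theta_{\rm LOO}$, and
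$$\mathcal R_P[T_\ell]=(\tfrac12+\ell)\mathcal R_P[\bar O]+(\tfrac12-\ell)\mathcal R_P[\bar I]-(\tfrac14-\ell^2)q .$$

All weights vanish if $|\bar D|\le t$, so $|\ell|\le\frac12\mathbb P(|\bar D|>t)$. Since $q\le t^2/4+M^2/n\le t^2/2$, Markov's inequality gives both $|\ell|\le1/4$ and $|\ell|\le\sqrt q/(2t)$. In particular, $\mathcal R_P[T_\ell]\le\mathcal R_P^{\max}-3q/16$.

By (6), $|W|\le|\bar D|\mathbf 1\{|\bar D|>t\}$. Lemma A.4 therefore gives
$$\|W-\ell\bar D\|_P\le(\sqrt{28}+\tfrac12)\,q/t\le6q/t .$$
The standard deviations of $\hat\theta_{\rm LOO}$ and $T_\ell$ sum to at most $5M/\sqrt n$. Hence
$$\mathcal R_P[\hat\theta_{\rm LOO}]-\mathcal R_P[T_\ell]=\operatorname{Var}\hat\theta_{\rm LOO}-\operatorname{Var}T_\ell\le\frac{5M}{\sqrt n}\cdot\frac{6q}t=\frac q{10}.$$
It follows that $\mathcal R_P[\hat\theta_{\rm LOO}]\le\mathcal R_P^{\max}-q/16$.

**Safety when $|d|>t/2$.** By (6),
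$$|\mathbb EW|\le(|d|/2-t)_++M/\sqrt n\le|d|/2-t/8 .$$
The larger absolute bias of the two benchmarks is
$$b=\big|(\mathbb EO+\mathbb EI)/2-\theta\big|+|d|/2>t/4 .$$
Thus $\hat\theta_{\rm LOO}$ has absolute bias at most $b-t/8$, and
$$\mathcal R_P[\hat\theta_{\rm LOO}]\le b^2-\frac{t^2}{32}+\frac{16M^2}n\le\mathcal R_P^{\max}-\frac1n.\qquad∎$$

### B.4 Proof of Theorem 4.2

For $n<n_0$, parts (a) and (b) follow from Theorem 4.1. In the proofs of these two parts, all constants and all requirements that $n$ be large depend only on $M$ and $\delta$. Write $T=\hat\theta_{\rm EXP}$. By Lemma A.5(b), $|\Delta|\le n^{-1/2+o(1)}$.

Let $\mathcal F$ be generated by the first two blocks, and let $\tilde\sigma^2$ be the variance of $\tilde B$ at a new observation, given the first block. Define three events:

- $\mathcal E$ is the second case in the definition of $\Delta$;
- $\mathcal G_0=\{|\hat\sigma^2-\tilde\sigma^2|\le\tau\}$;
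- $\mathcal G$ is the part of $\mathcal G_0$ on which $\tilde A,\tilde D,\bar A,\bar D$ are all within $\tau/20$ of their means.

Both $\mathcal E$ and $\mathcal G_0$ belong to $\mathcal F$. Since $m\tau^2\asymp\sqrt n$, Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt n}$.

We use the following form of the central limit theorem (Chen et al., 2011, Chapter 3). If independent centered variables $\chi_i$ have total variance one, their sum is within $3\sum_i\mathbb E|\chi_i|^3$ of $Z$ in Wasserstein-1 distance. Since $|\tilde B|\le M$, the conditional law of $\hat s\zeta$ given $\mathcal F$ is within $6M/\sqrt{n'}$ of $\mathcal N(\tilde\beta,\tilde\sigma^2)$, where $\tilde\beta=\mathbb E[\hat s\zeta\mid\mathcal F]$. On $\mathcal G_0$, we have $|\hat\sigma-\tilde\sigma|\le\sqrt\tau$, so this law is within $Cn^{-1/16}$ of $\mathcal N(\tilde\beta,\hat\sigma^2)$.

Lemma A.5(a,b) now gives
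$$\mathbb E[G\mid\mathcal F]\ge-\delta+1/J-n^{-1/16+o(1)}\quad\text{on }\mathcal G_0.\tag{8}$$
If $P\in\mathcal P_\pi$, then $\tilde\beta=0$. Since $g_{\hat\sigma}^2$ is $2\kappa_n^2$-Lipschitz, Lemma A.5(c) gives
$$\mathbb E[G^2\mid\mathcal F]\le C\quad\text{on }\mathcal G_0,\text{ for }P\in\mathcal P_\pi.\tag{9}$$

**Part (a), when $|d|\le\tau/2$.** Hoeffding's inequality gives $\mathbb P(|\tilde D|\ge\tau)\le2e^{-c\sqrt n}$. Lemma A.4, applied to the second block, bounds the same probability by $28(nq)^2/\tau^4$, because $\mathbb E\tilde D^2\le nq$. Taking the geometric mean of the two bounds,
$$\mathbb P(\Delta\ne0)\le Cn^2e^{-c\sqrt n/2}\,q .$$
Both $\Delta$ and $\hat\theta_{\rm LOO}$ are bounded. For large $n$, adding $\Delta$ therefore raises the risk by at most $q/(16M^2n)$. Since $q\le M^2$, this is no more than the margin in Theorem 4.1.

**Part (a), when $|d|>\tau/2$.** Let $s=\operatorname{sign}d$. On $\mathcal G$, we have $\hat s=s$ and $s\bar D\ge9\tau/20>2t$. By (6), with $\epsilon=Cn^{-7/8}$,
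$$s(\hat\theta_{\rm LOO}-\bar I)\ge t-\epsilon,\qquad s(\bar O-\hat\theta_{\rm LOO})\ge t-\epsilon .$$
On $\mathcal G\cap\mathcal E$, we also have $|\bar D|\ge9\tau/10$ and $s\bar A\le\tau/10$. Thus $s(\bar O-\hat\theta_{\rm LOO})\ge\tau/4$, which is much larger than $|\Delta|$.

Checking the three cases in the definition of $\Delta$, we obtain on $\mathcal G$
$$\sqrt n\,s(\bar O-T)\ge\frac1J-\sqrt n\,\epsilon,\qquad\sqrt n\,s(T-\bar I)\ge G\mathbf 1_{\mathcal E}+\frac1J\mathbf 1_{\mathcal E^c}-\sqrt n\,\epsilon .$$
By (8) and the bound on $\mathbb P(\mathcal G^c)$, both left sides have expectation at least $-\delta+1/(2J)$ for large $n$.

Let $b\ge|d|/2>\tau/4$ again be the larger absolute bias of the benchmarks. We have shown that
$$|\mathbb ET-\theta|\le b+\frac\delta{\sqrt n}-\frac1{2J\sqrt n}.$$
By (7) and the bound on $|\Delta|$, $\operatorname{Var}T\le n^{-1+o(1)}$. Hence, for large $n$,
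$$\mathcal R_P[T]\le\Big(b+\frac\delta{\sqrt n}\Big)^2-\frac{n^{-5/8}}{8J}+n^{-1+o(1)}\le\Big(b+\frac\delta{\sqrt n}\Big)^2 .$$
Since $b^2\le\mathcal R_P^{\max}$, this proves (a).

**Part (b).** By Theorem 4.1, it suffices to show that $\mathbb E[G^2\mathbf 1_{\mathcal E}]\le C$. On $\mathcal P_\pi$, this follows from (9) and $\kappa_n^2\,\mathbb P(\mathcal G^c)\le C$. On $\mathcal P_\mu$, we have $\mathbb EA=d$, so $|\tilde A-\tilde D|\le\tau/10$ on $\mathcal G$. Thus $\mathcal E\subset\mathcal G^c$, and the claim follows again.

**Part (c).** Under $P_n$, we have $\mathbb EA=-d(P_n)\to-d(P)\ne0$. For large $n$, the event $\mathcal G$ therefore implies $\mathcal E$, $\hat s=s$ and $F(\bar A,\bar D)=-s(|\bar D|/2-t)$. By (6),
$$T=\bar I+sG/\sqrt n+O(1/n)\quad\text{on }\mathcal G.\tag{10}$$

Histogram regression on cubes of side $l\to0$, with $m_1l^p\to\infty$, is $L_2$-consistent for every law with a square-integrable response (Györfi et al., 2002, Theorem 4.2). Apply this to the respondents. Since $\pi\ge1/M$, we get $\|\tilde\mu-\mu\|_{L_2(P)}\to0$ in probability under $P$. The laws of the first block under $P_n$ and $P$ differ by $O(\sqrt{m/n})$ in total variation, and both functions are bounded. Hence $\|\tilde\mu-\mu\|_{L_2(P_n)}\to0$ in probability under $P_n$.

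It follows that $\hat\sigma\to\sigma$ in probability. Because $B$ and $\tilde B$ are centered under $P_n$ and $m=o(n)$, it also follows that $\zeta-\sqrt n\bar B\to0$ in mean square. The Lindeberg theorem gives
$$\big(s\sqrt n\{\bar I-\theta(P_n)\},\ s\zeta\big)\rightsquigarrow(\sqrt VZ'+\sigma Z,\ \sigma Z).\tag{11}$$
By Lemma A.5(d), $G-\gamma_\sigma(s\zeta)\to0$ in probability. Equations (10) and (11) now give the stated limit.

It remains to show that $G^2$ is uniformly integrable. On $\{\hat\sigma\ge\sigma/2\}$, we have $|G|\le C'e^{C'|\zeta|}$ for a constant $C'$ depending on $\sigma$, and $\zeta$ is uniformly sub-Gaussian. By (9), the complementary event contributes at most
$$C\,\mathbb P(\hat\sigma<\sigma/2)+\kappa_n^2\,\mathbb P(\mathcal G_0^c)\to0$$
to $\mathbb EG^2$. Second moments therefore converge, and their limit is $V+\Psi(\sigma,\delta)$ by (2).

**Part (d).** Here $\mathbb EA=d\neq0$. For large $n$, on $\mathcal G$ the third case of $\Delta$ applies and $F(\bar A,\bar D)=s(|\bar D|/2-t)$. Thus $T=\bar O-s/(J\sqrt n)+O(1/n)$ on $\mathcal G$. The event $\mathcal G^c$ is negligible because $T$ is bounded. ∎

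### B.5 Proof of Proposition 4.4

Every point of (1) satisfies the pointwise safety inequality. Take $P_n$ as in Theorem 4.2(c). With probability tending to one, only the endpoint of (1) next to $\bar I$ can be active, and then
$$\sqrt n\,s(T_n-\bar I)=\max(-s\zeta,-\delta).$$
By (11), $s\sqrt n\{T_n-\theta(P_n)\}\rightsquigarrow\sqrt VZ'+(\sigma Z-\delta)_+$. Since $\bar I$ belongs to (1), we always have $\sqrt n|T_n-\bar I|\le|\zeta|$. Second moments therefore converge. ∎

### B.6 Proof of Theorem 5.1

Let $a_1,\dots,a_k$ be an orthonormal basis with $a_1^\top\Sigma a_1=\lambda_{\min}(\Sigma)$, and write $\sigma_1^2$ for this value. Because $\hat\mu=\mu$ and $V=\operatorname{Cov}\mu(X)+\Gamma$, (3) gives
$$d(P_u)=-\Gamma u+O(|u|^2).$$

Assume $\mathcal L(T;P)<\Lambda^2<\infty$, and fix $K,\rho>0$. Apply Lemma A.3, along a subsequence, with $a=a_1$ and $u_n^0=-K\Gamma^{-1}a_1/\sqrt n$. At the resulting points $u_n$, the bias of OR is approximately $Ka_1/\sqrt n$.

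**The constraint on the mean.** For a bounded function $f$, define
$$dQ_n=\Big(1+\frac{f-\mathbb E_{P_{u_n}}f}{\sqrt n}\Big)dP_{u_n},\qquad x_n(f)=\sqrt n\,(\mathbb E_{Q_n}T_n-\mathbb E_{Q_n}I),\qquad y_n=\sqrt n\,d(Q_n).$$
The likelihood ratio of $Q_n^n$ to $P_{u_n}^n$ has second moment at most $e^{\|f\|_\infty^2}$. By Cauchy–Schwarz and the expansion of $d(P_u)$, for large $n$,
$$|x_n(f)|\le C_1,\qquad|y_n-Ka_1|\le C_1,$$
where $C_1$ depends on $P,f,\Lambda,\rho$ but not on $K$. Take $K\ge2C_1$, and let $(x,y)$ be any limit point of $(x_n(f),y_n)$. Then $y\ne0$.

Since $\Gamma$ is nonsingular, no coordinate of $\mu(X)$ is almost surely $0$ or almost surely $1$. Thus $\theta(P)$ is interior to $\mathcal M(P)$. For each $z\in\mathbb R^k$, the point $\mathbb E_{Q_n}I+z/\sqrt n$ therefore belongs to $\mathcal M(Q_n)$ for large $n$. Lemma A.1(a) and Jensen's inequality give, in the limit,
$$|x-z|^2\le\max\{|z|^2,|y-z|^2\}+kM^2 .$$

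Take $z=\lambda\omega$ with $\omega^\top y>0$, and let $\lambda\to\infty$. We obtain $\omega^\top x\ge0$ for every such $\omega$, so $x$ is a nonnegative multiple of $y$. Consequently,
$$\liminf a_1^\top x_n(f)\ge0,\qquad\limsup|a_j^\top x_n(f)|\le\frac{2C_1^2}K\quad(j\ge2).\tag{12}$$
We use finitely many functions $f$ below, and take $C_1$ large enough for all of them.

**The first direction.** If $\sigma_1>0$, take $f=a_1^\top B/\sigma_1$, and let $L_n$ be the corresponding likelihood ratio. Then $\mathbb EL_n^2\to e$, and (12) gives $\liminf\mathbb E[\xi_nL_n]\ge\sigma_1$. By Lemma A.3, the scaled risk in direction $a_1$ has lower limit at least
$$a_1^\top Va_1-2\Lambda/\rho+\sigma_1^2/e .$$
If $\sigma_1=0$, the same bound follows from the last assertion of that lemma.

**The other directions.** For $j\ge2$, let $V_j=a_j^\top(V+\Sigma)a_j>0$. Fix $\beta>0$, take $f=\beta a_j^\top I/\sqrt{V_j}$, and let $L_n$ be the corresponding likelihood ratio. Under $P_{u_n}$, we have $\mathbb E(L_n-1)^2\to e^{\beta^2}-1$ and
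$$\mathbb E\big[\sqrt n\,a_j^\top\{T_n-\theta(P_{u_n})\}(L_n-1)\big]=\beta\sqrt{V_j}+a_j^\top\{x_n(f)-x_n(0)\}+o(1).$$
By (12) and Cauchy–Schwarz, the scaled risk in direction $a_j$ has lower limit at least
$$\frac{(\beta\sqrt{V_j}-4C_1^2/K)_+^2}{e^{\beta^2}-1}.$$

All these bounds hold at the same laws $P_{u_n}$, so their sum is at most $\Lambda^2$. Let $K\to\infty$, then $\beta\to0$ and $\rho\to\infty$. We obtain
$$\Lambda^2\ge a_1^\top Va_1+\frac{\sigma_1^2}e+\sum_{j\ge2}V_j=\operatorname{tr}(V+\Sigma)-\Big(1-\frac1e\Big)\lambda_{\min}(\Sigma).$$
Letting $\Lambda^2\downarrow\mathcal L(T;P)$ completes the proof. ∎
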